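# Sharp Limits on Actuator Travel in Extremum-Seeking Control of Nonconvex MISO Hammerstein Systems

Claude

*Autonomous unpublished manuscript*

This paper determines how little the actuators can move while extremum seeking control (ESC) drives an $m$-input Hammerstein system to the stationary set of its steady-state cost. The linear dynamics are stable and unknown, the cost is continuously differentiable and has a local minimizer, and the running averages of the noise converge at a polynomial rate. For $1\le p_j<\infty$, one controller can guarantee convergence together with finite $p_j$-variation of each input $j$, for all such systems, if and only if $\sum_{j\ne i}1/p_j\le1$ for every $i$. In particular, finite total travel can be guaranteed with two inputs and cannot be guaranteed with three. The positive part uses a deterministic controller that converges to a single stationary point without growth or Lyapunov conditions; no rate is claimed. The negative part covers all randomized controllers, even when the dynamics are known, there is no noise, and the cost is smooth and coercive with only one stationary point.

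*Keywords*: Extremum seeking control; MISO Hammerstein systems; lower bounds; actuator travel; $p$-variation; space-filling curves.

## 1. Introduction

Extremum seeking control (ESC) learns about an unknown cost by moving the inputs of a plant. Classical schemes keep a dither of fixed amplitude, so the actuators never come to rest [1]. Stochastic approximation schemes let the amplitude decay [2].

Chen, Gao and Tan [3] recently took the second approach for multi-input single-output (MISO) Hammerstein systems with nonconvex, vector-valued costs. Using expanding truncations [4], they state almost sure convergence to the stationary set under a known polynomial growth bound and a Lyapunov condition. They regard this as nearly the strongest guarantee available. (Their statement needs an additional hypothesis, as Section 5.3 shows. Nothing here depends on it.)

Convergence to a set does not mean that the actuators settle, and even a convergent input can travel an infinite distance. The dither amplitudes in [3] are not summable, so the dither alone has infinite travel. Movement wears the actuators. It also excites the sensor dynamics, whose transient is the difficult term in the analysis of [3]. We ask how much of this movement is unavoidable.

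Existing path-length results concern particular methods. Gradient trajectories have finite length under a Łojasiewicz inequality or quasiconvexity, and quantitative upper and lower bounds are known [5–7]. For general smooth costs they can spiral forever, already in the plane [5]. Such examples do not restrict a controller that is free to leave the gradient trajectory.

Bounds for all algorithms in fixed dimension are known for the *number of evaluations* needed to find an $\varepsilon$-stationary point [8–11]. The closest to our work are the trapping algorithms of Bubeck and Mikulincer [9] and of Hollender and Zampetakis [10]. They use exact evaluations, a known Lipschitz constant of the gradient and a prescribed $\varepsilon$, and they do not charge for movement. Here evaluations are free but noisy and filtered, and a single infinite trajectory must reach exact stationarity.

Several of our tools are borrowed. Trapping a minimizer between separating walls comes from [9, 10, 12]. Sample-and-hold ESC is from [13], search along space-filling curves is classical [14], and halving a step after a failed poll is standard in direct search [15]. Hiding a random descending path is a standard device for query lower bounds [9, 11, 16]. What we add is a way to search the walls with a movement cost independent of the accuracy, and a nested construction that turns economy in $m-1$ actuators into oscillation of the remaining one.

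We obtain three results.

1. We characterize the per-actuator variation bounds that one controller can guarantee for all stable Hammerstein systems whose $C^1$ cost has a local minimizer, under noise with polynomially convergent averages. The criterion is exact for all convex doubling wear functions, so it also resolves logarithmic factors.
2. Whenever the criterion holds, we construct a controller that meets the bounds and converges to one stationary point. For a $C^2$ cost, the Hessian at that point is positive semidefinite.
3. Whenever the criterion fails, every randomized controller fails with probability one on some $C^\infty$ coercive cost with a single stationary point. We also show that no controller with convergent inputs can guarantee that the limit is a local minimizer for all smooth coercive costs.

Section 2 states the problem and Section 3 describes the controller. Section 4 proves the characterization, Section 5 gives examples, and Section 6 concludes. Three lemmas are proved in the appendix.

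## 2. Problem Formulation

### 2.1. *MISO Hammerstein systems*

As in [3], the plant is

$$x_k=Ax_{k-1}+BJ(u_{k-1}),\qquad y_k=Cx_k,\qquad z_k=y_k+e_k,\qquad k\ge1. \tag{1}$$

Here $u_k=(u_k^1,\dots,u_k^m)\in\mathbb R^m$ is the input, $J:\mathbb R^m\to\mathbb R^l$ is the vector of objectives, $x_k\in\mathbb R^{n_x}$ is the state, and $z_k\in\mathbb R$ is the measurement. The initial state $x_0$ is arbitrary.

**Assumption 1.** The map $J$ is of class $C^1$.

**Assumption 2.** The spectral radius of $A$ is less than one.

The steady-state cost and its stationary set are

$$Q(u)=GJ(u),\qquad G=C(I-A)^{-1}B,\qquad U^*=\{u:\nabla Q(u)=0\}. \tag{2}$$

**Assumption 3.** The cost $Q$ has at least one local minimizer, which need not be strict.

**Condition 1.** Almost surely, there are $e_*\in\mathbb R$ and $\kappa\in[0,1)$ such that $\sum_{k=1}^N(e_k-e_*)=O(N^\kappa)$.

**Remark 1.** Assumptions 1–3 follow from those of [3]. We drop the growth bound on $J$, the Lyapunov function, and the nowhere-density condition. Condition 1 covers i.i.d. noise of finite variance and stable ARMA processes driven by such noise. It takes the place of [3, Condition 4], which is phrased in terms of the dither used there.

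A *controller* chooses $u_k$ as a measurable function of $z_1,\dots,z_k$ and of a random seed. The joint law of the seed and the noise does not depend on the plant.

### 2.2. *Actuator travel and wear*

A *wear function* is a convex function $\psi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$ and satisfies $\psi(2t)\le D\psi(t)$ for some constant $D$. The $\psi$-variation [17] of a real sequence $a=\{a_k\}$ is

$$\operatorname{Var}_\psi(a)=\sup_{r,\;k_0<\dots<k_r}\ \sum_{i=1}^r\psi\big(|a_{k_i}-a_{k_{i-1}}|\big). \tag{3}$$

For $\psi(t)=t$ this is the *travel* $\sum_k|a_{k+1}-a_k|$. For $\psi(t)=t^p$ with $p\ge1$ it is the $p$-variation. Because of the supremum, a stroke cannot be made cheaper by performing it slowly.

We use three elementary facts.

- A sequence of finite $\psi$-variation is Cauchy, so it converges.
- Finite travel implies finite $\psi$-variation, because $\psi$ is superadditive.
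- Finite $\psi$-variation is preserved under sums, because $\psi(s+t)\le D(\psi(s)+\psi(t))$.

**Control objective:** Given wear functions $\psi_1,\dots,\psi_m$, achieve

$$d(u_k,U^*)\to0\qquad\text{and}\qquad \operatorname{Var}_{\psi_j}(u^j)<\infty\quad(j=1,\dots,m), \tag{4}$$

where $d$ denotes Euclidean distance. We call $(\psi_1,\dots,\psi_m)$ *attainable* if one controller achieves (4) almost surely whenever Assumptions 1–3 and Condition 1 hold.

Let $\omega_j=\psi_j^{-1}$, which is increasing and concave. The criterion for attainability will be

$$\liminf_{t\downarrow0}\ \frac1t\prod_{j\ne i}\omega_j(t)>0\qquad\text{for every } i=1,\dots,m. \tag{5}$$

For $\psi_j(t)=t^{p_j}$, it reads $\sum_{j\ne i}1/p_j\le1$ for every $i$.

## 3. ESC Using Wall-Filling Curves

Throughout this section we assume (5).

### 3.1. *Curves and measurements*

All cubes are closed and parallel to the axes. The *walls* of a cube are the boundaries of its $2^m$ half-size subcubes.

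By Lemma A.1, there is a constant $H$ with the following property. For each cube $K$ of side $\ell$ and each $v\in K$, there is a curve $\Gamma_{K,v}:[0,1]\to K$ whose image contains $v$ and all the walls of $K$, and whose coordinates satisfy

$$|\Gamma^j_{K,v}(\sigma)-\Gamma^j_{K,v}(\sigma')|\le \ell H\,\omega_j(|\sigma-\sigma'|). \tag{6}$$

The controller performs a sequence of *tests*, numbered $n=1,2,\dots$ over the whole run. Test $n$ uses the parameters

$$r_n=2^{-4^n},\qquad \varepsilon_n=r_n^3,\qquad W_n=[-1,1]^m\cap n^{-1}\mathbb Z^m .$$

Note that $r_{n+1}=r_n\varepsilon_n$.

To *measure* at a point $u$ during test $n$, starting at time $t$, the controller holds the input at $u$ for $s$ steps. Here $s$ is the first positive integer satisfying

$$s\ge t+\varepsilon_n^{-n}\Big(1+\max_{t<k\le t+s}|z_k|\Big). \tag{7}$$

The *reading* is the average of $z_{t+1},\dots,z_{t+s}$. The maximum in (7) makes the controller wait out large transients, which is why no growth bound on $J$ is needed.

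### 3.2. *Tests, scans and trials*

**Test.** Test $n$ is applied to a curve $\Gamma$ and a closed interval $I\subset[0,1]$.

1. Choose an equally spaced grid in $I$, containing the endpoints, so fine that every point of $\Gamma(I)$ is within $\varepsilon_n/n$ of the image of a grid point. Measure at these images in the order of the grid. Let $a$ be a point with the smallest reading $\alpha$.
2. Measure at $a+r_nw$ for each $w\in W_n$. Let $b$ be a point with the smallest reading $\beta$.
3. The test *passes* if $\beta\le\alpha-4\varepsilon_n$. In that case $b$ is recorded as a *witness* with *score* $\beta+\varepsilon_n$. Otherwise the test *fails*.

**Scan.** A scan of $(K,v)$ uses $\Gamma=\Gamma_{K,v}$ and starts from $(\sigma,\delta)=(0,1)$. It repeatedly tests $I=[\sigma,\sigma+\delta]$ and updates

$$(\sigma,\delta)\leftarrow\begin{cases}(\sigma+\delta,\ \delta)&\text{if the test passes},\\ (\sigma,\ \delta/2)&\text{if the test fails}.\end{cases} \tag{8}$$

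Both $\sigma$ and $1$ are always multiples of $\delta$, so $I\subset[0,1]$ while $\sigma<1$. If $\sigma$ reaches $1$, the scan ends and returns its witness $v^+$ of smallest score. A scan may also continue forever.

**Trial.** A trial starts from a pair $(K_0,v_0)$ and scans $(K_q,v_q)$ for $q=0,1,\dots$. If scan $q$ returns $v^+\notin K_q$, the trial is *abandoned*. If it returns $v^+\in K_q$, then $v_{q+1}=v^+$, and $K_{q+1}$ is a half-size subcube of $K_q$ containing $v^+$.

**Controller.** Fix a list of all pairs $(K,v)$ in which $K$ has rational vertices and $v\in K$ is rational, with every pair occurring infinitely often. The controller starts a trial from the first pair and moves to the next pair whenever a trial is abandoned.

**Remark 2.** The controller depends only on $\psi_1,\dots,\psi_m$. Abandoning a trial plays the role of a truncation in [3, 4]. The main point of the design is that refining the grid in a test takes more time but no more movement along the curve.

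## 4. Convergence Analysis and Lower Bounds

The main result shows that (5) is necessary and sufficient for attainability.

**Theorem 1.** *Let $\psi_1,\dots,\psi_m$ be wear functions.*

(a) *Suppose that* (5) *holds. Under Assumptions* 1–3 *and Condition* 1, *the controller of Section* 3 *achieves* (4) *almost surely, and $u_k$ converges to a point $u_\infty\in U^*$. If $Q$ is $C^2$, then $\nabla^2Q(u_\infty)$ is positive semidefinite.*

(b) *Suppose that* (5) *fails. Fix any stable $(A,B,C)$ with $G\ne0$, any initial state, any noise (possibly zero) and any controller. Then there is a $C^\infty$ map $J$ for which* (4) *has probability zero. The corresponding cost $Q$ is coercive, has a Lipschitz gradient, and has exactly one stationary point.*

### 4.1. *Sufficiency*

**Proof of Theorem 1(a).** Fix a noise path satisfying Condition 1. A constant added to $Q$ changes none of the conclusions, so we write $Q$ for $Q+e_*$.

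Consider a trial started from a cube $K_0$. All its inputs lie in the cube $K_0^+$ obtained by enlarging $K_0$ by $1$ on every side. Let $L$ be a Lipschitz constant of $Q$ on $K_0^+$. Call test $n\ge2$ of this trial *reliable* if its readings differ from the values of $Q$ by at most $\varepsilon_n$, and

$$L\le n,\qquad L\sqrt m\,r_n<\varepsilon_{n-1}. \tag{9}$$

By Lemma A.2, all tests whose numbers exceed some threshold are reliable. The same threshold serves all trials started from $K_0$.

In a reliable test, $\min_{\Gamma(I)}Q\ge\alpha-2\varepsilon_n$. If the test passes, it follows that

$$Q(b)\le\beta+\varepsilon_n\le\min_{\Gamma(I)}Q-\varepsilon_n .$$

The passed intervals of a completed scan cover $[0,1]$. Hence a scan that consists of reliable tests and ends with test $n$ returns a point satisfying

$$Q(v^+)\le\min_{\Gamma([0,1])}Q-\varepsilon_n. \tag{10}$$

If a reliable test fails, then

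$$Q(a+r_nw)\ge Q(a)-6r_n^3\qquad\text{for all } w\in W_n. \tag{11}$$

*Step 1: some trial is never abandoned.* Suppose that every trial is abandoned. Then every scan ends, and every pair is tried with arbitrarily large test numbers.

Let $u^\circ$ be a local minimizer, and let $O$ be an open ball about it on which $Q\ge Q(u^\circ)$. Choose a rational cube $K_0\subset O$ with $u^\circ$ in its interior.

Suppose first that $\min_{\partial K_0}Q=Q(u^\circ)$. In a sufficiently late trial from $K_0$, all tests are reliable and all inputs lie in $O$. By (10), the first scan returns $v^+\in O$ with $Q(v^+)<Q(u^\circ)$. This is a contradiction.

Otherwise, there is a rational $v_0\in K_0$ with $Q(v_0)<\min_{\partial K_0}Q$. Take a sufficiently late trial from $(K_0,v_0)$, and let $n(q)$ be the number of the first test of scan $q$. All its tests are reliable, and the inequality

$$Q(v_q)\le\min_{\partial K_q}Q-\varepsilon_{n(q)-1} \tag{12}$$

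holds for $q=0$.

Assume (12) for some $q$. The curve of scan $q$ passes through $v_q$, so (10) gives $Q(v^+)<Q(v_q)$. If $v^+$ were outside $K_q$, it would be within $\sqrt m\,r_{n(q)}$ of $\partial K_q$. Then (9) and (12) would give $Q(v^+)>Q(v_q)$. Thus $v^+\in K_q$. The curve also covers $\partial K_{q+1}$, so (10) gives (12) for $q+1$. By induction this trial is never abandoned, again a contradiction.

From now on we consider the final trial. It contains infinitely many tests, and all but finitely many are reliable. The finitely many earlier inputs do not affect (4).

*Step 2: the variations are finite.* Write $u_k=g_k+o_k$. The offset $o_k$ is zero in part 1 of a test and equals $r_nw$ in part 2. Each coordinate of $\{o_k\}$ has travel at most $\sum_n2(2n+1)^mr_n<\infty$. It therefore suffices to treat $\{g_k\}$.

During scan $q$ we have $g_k=\Gamma_{K_q,v_q}(\sigma_k)$ for some parameters $\sigma_k$. In one test, the parameter crosses $I$, returns to the parameter of $a$, and moves to an endpoint of $I$ for the next test. It thus travels at most $3\delta$. By (8), the passed intervals of a scan have total length at most $1$, and the failed ones have total length at most $2$. So $\sigma_k$ travels at most $9$ in any scan, finite or infinite.

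Let $\ell$ be the side of $K_0$. By (6), convexity and the doubling property, there is a constant $c$ independent of $q$ such that

$$\psi_j(|g^j_k-g^j_{k'}|)\le2^{-q}\psi_j\big(\ell H\omega_j(|\sigma_k-\sigma_{k'}|)\big)\le c\,2^{-q}|\sigma_k-\sigma_{k'}|$$

whenever $k$ and $k'$ belong to scan $q$. In any sum of the form (3), the terms with both indices in scan $q$ therefore contribute at most $9c\,2^{-q}$.

At most one term starts in scan $q$ and ends in a later scan. Both of its points lie in $K_q$, so it is at most $2^{-q}\psi_j(\ell)$. Summing over $q$ gives

$$\operatorname{Var}_{\psi_j}(g^j)\le18c+2\psi_j(\ell)<\infty .$$

In particular, $u_k$ and $g_k$ converge to a common limit $u_\infty$.

*Step 3: the limit is stationary.* Suppose that infinitely many tests fail. Then (11) holds for infinitely many $n$, at points $a=a_n\to u_\infty$. Take for $w$ the coordinate vectors and their negatives, and divide by $r_n$. The mean value theorem gives $\nabla Q(u_\infty)=0$.

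If $Q$ is $C^2$, fix $w\in[-1,1]^m$ and choose $w_n\in W_n$ with $w_n\to w$. Add (11) for $w_n$ and $-w_n$, and divide by $r_n^2$. In the limit, $w^\top\nabla^2Q(u_\infty)w\ge0$.

Suppose instead that only finitely many tests fail. Then every scan ends, and the cubes $K_q$ shrink to $u_\infty$. For large $q$, (10) gives $Q(v_q)<\min_{\partial K_q}Q$, so the interior of $K_q$ contains a local minimizer. Both conclusions follow by continuity of the derivatives. □

### 4.2. *Necessity*

The lower bound comes from a geometric statement that does not involve wear functions. Let $m\ge2$, and write $\bar u=(u^1,\dots,u^{m-1})$. For $E\subset\mathbb R^{m-1}$ and $w>0$, let $\operatorname{vol}(E,w)$ be the Lebesgue measure of the set of points at sup-norm distance less than $w$ from $E$.

When $G\ne0$, any scalar function $Q$ is realized as the steady-state cost by taking

$$J(u)=G^\top Q(u)/\|G\|^2. \tag{13}$$

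**Theorem 2.** *Let $m\ge2$. Let $\nu:(0,\infty)\to(0,\infty)$ satisfy $\liminf_{w\downarrow0}\nu(w)=0$, and let $1\ge h_0>h_1>\dots$ be positive numbers with limit $h_\infty$. There is a random cost $Q$ with the following properties.*

(i) *Every realization is $C^\infty$ and coercive, and has a Lipschitz gradient. Its stationary points are exactly its global minimizers. They form a segment of length $6h_\infty$ parallel to the $m$th axis, which is a single point if $h_\infty=0$.*

(ii) *Fix any stable $(A,B,C)$ with $G\ne0$, any initial state, any noise and any controller. Draw $Q$ independently of the seed and the noise, and define $J$ by* (13). *Almost surely, if*

$$\liminf_{k\to\infty}d(u_k,U^*)=0\qquad\text{and}\qquad\limsup_{w\downarrow0}\frac{\operatorname{vol}(\{\bar u_k:k\ge0\},w)}{\nu(w)}<\infty, \tag{14}$$

*then there are strictly increasing times $k_n$, defined for all large $n$, such that $(-1)^nu^m_{k_n}>h_n$.*

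**Proof.** The minimizers are hidden in nested random columns, each much thinner than the previous one. The position of the next column is revealed at one end of the current column, and this end alternates between top and bottom.

Let $\zeta_0,\zeta_1,\dots$ be independent and uniform on $[-\frac12,\frac12]^{m-1}$. Given deterministic widths $s_0=1$ and $0<s_{n+1}\le s_n/4$, put $\xi_0=0$ and $\xi_{n+1}=\xi_n+s_n\zeta_n$. Define the open sets

$$\begin{aligned}D_n&=\{u:\|\bar u-\xi_n\|_\infty<s_n,\ |u^m|<3h_n\},\\ P_n&=\{u\in D_n:(-1)^nu^m>h_n\},\\ R_n&=\{u:\|\bar u-\xi_{n+1}\|_\infty<2s_{n+1},\ |u^m|<3h_n\}.\end{aligned} \tag{15}$$

Thus $D_n$ is the current column, $P_n$ is its revealing end, and $R_n$ surrounds the next column. We have $\operatorname{cl}D_{n+1}\subset R_n\subset D_n$.

Lemma A.3 provides widths satisfying

$$\nu(2s_{n+1})\le4^{-n}s_n^{m-1}, \tag{16}$$

and a cost $Q$ that satisfies (i) with $U^*=\bigcap_nD_n$. It also provides functions $Q_n$, depending only on $\zeta_0,\dots,\zeta_{n-1}$, such that

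$$Q=Q_n\quad\text{outside } P_n\cup R_n. \tag{17}$$

Let $u_k^{[n]}$ be the inputs produced when $Q$ is replaced by $Q_n$, with the same seed, noise and initial state. Let $E_n$ consist of the points $\bar u^{[n]}_k$ for those $k$ that satisfy

$$\operatorname{vol}\big(\{\bar u^{[n]}_i:i\le k\},\,2s_{n+1}\big)\le2^{-n}s_n^{m-1}.$$

These $k$ form an initial segment of the nonnegative integers, so $\operatorname{vol}(E_n,2s_{n+1})\le2^{-n}s_n^{m-1}$.

Condition on the seed, the noise and $\zeta_0,\dots,\zeta_{n-1}$. Then $E_n$ is fixed, while $\xi_{n+1}$ is uniform on a cube of volume $s_n^{m-1}$. Hence the statement

$$\|\xi-\xi_{n+1}\|_\infty\ge2s_{n+1}\quad\text{for every }\xi\in E_n \tag{18}$$

fails with probability at most $2^{-n}$. By the Borel–Cantelli lemma, it almost surely holds for all large $n$.

Take an outcome for which this is so and (14) holds. The open set $R_n$ contains the compact set $U^*$, so the input enters it at some time. Let $k_n$ be the first time at which $u_k\in P_n\cup R_n$.

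The input $u_k$ depends on the cost only through its values at $u_0,\dots,u_{k-1}$. By (17) and induction, $u_k=u_k^{[n]}$ for all $k\le k_n$.

By (14) and (16), for all large $n$,

$$\operatorname{vol}(\{\bar u_k:k\ge0\},2s_{n+1})\le2^{-n}s_n^{m-1}.$$

Consequently $\bar u_{k_n}\in E_n$, and (18) gives $u_{k_n}\notin R_n$. Thus $u_{k_n}\in P_n$, which yields $(-1)^nu^m_{k_n}>h_n$.

Finally, $P_{n+1}\cup R_{n+1}\subset R_n$, and the input has not entered $R_n$ up to and including time $k_n$. Therefore $k_{n+1}>k_n$. □

**Proof of Theorem 1(b).** Condition (5) always holds for $m=1$, so $m\ge2$. After relabeling, it fails for $i=m$.

The function $w(t)=\min_{j<m}\omega_j(t)$ is an increasing bijection of $(0,\infty)$. Apply Theorem 2 with

$$\nu(w(t))=\frac1t\prod_{j<m}\omega_j(t),\qquad h_n=\omega_m\Big(\frac{\psi_m(1)}{n+1}\Big).$$

Since $h_\infty=0$, the stationary point is unique.

Suppose that (4) holds, and let $M=\sum_{j<m}\operatorname{Var}_{\psi_j}(u^j)$. Fix $t\in(0,1]$. Divide time into blocks, starting a new block as soon as some coordinate $j<m$ differs by more than $\omega_j(t)$ from its value at the start of the current block.

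Each new block contributes more than $t$ to one of the variations. There are therefore at most $1+M/t$ blocks. The $w(t)$-neighborhood of the points $\bar u_k$ of one block lies in a box with sides $4\omega_j(t)$. Hence

$$\operatorname{vol}(\{\bar u_k:k\ge0\},w(t))\le4^{m-1}(M+1)\,\nu(w(t)),$$

and (14) holds.

Outside a null set, Theorem 2 now gives $|u^m_{k_{n+1}}-u^m_{k_n}|>h_n$ for all large $n$. Since $\sum_n\psi_m(h_n)=\infty$, this contradicts $\operatorname{Var}_{\psi_m}(u^m)<\infty$.

Thus (4) has probability zero for the random cost. By Fubini's theorem, it has probability zero for almost every fixed realization of that cost. □

**Remark 3.** These plants satisfy [3, Assumptions 1–3], with growth exponent $\mu=2$ and Lyapunov function $V=Q$. If $G$ is positive, they also satisfy the hypotheses of the first part of [3, Corollary 2]. All objectives in (13) are then positive multiples of $Q$, so asking only for Pareto stationarity does not avoid the lower bound.

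**Remark 4.** Every convergent input satisfies $\operatorname{vol}(\{\bar u_k\},w)\to0$ as $w\to0$. Theorem 2 with $h_\infty>0$ shows that no rate in this limit can hold for all smooth costs, if the input always converges to a stationary point. In this sense, the space-filling behavior of Section 3 is necessary.

**Corollary 3.** *A common wear function $\psi_1=\dots=\psi_m=\psi$ is attainable if and only if $\psi(s)=O(s^{m-1})$ as $s\downarrow0$. In particular, for $p\ge1$, finite $p$-variation is attainable if and only if $p\ge m-1$. Finite travel is attainable if and only if $m\le2$.*

**Proof.** Substitute $t=\psi(s)$ in (5) and apply Theorem 1. □

**Corollary 4.** *Let $m\ge3$, and fix the dynamics, initial state, noise and controller as in Theorem* 1(b). *There is a smooth coercive cost for which, almost surely, the following holds. If $d(u_k,U^*)\to0$ and actuators $1$ and $2$ have finite travel, then actuator $m$ does not converge.*

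**Proof.** Apply Theorem 2 with $\nu(w)=w$ and $h_\infty=1/2$. The $w$-neighborhood of a planar path of finite length has area $O(w)$. The other coordinates are bounded, because the input approaches the compact set $U^*$. Hence (14) holds, and $u^m_k$ is infinitely often above $1/2$ and infinitely often below $-1/2$. Fubini's theorem gives a fixed cost. □

## 5. Examples

### 5.1. *Distributing wear among the actuators*

**Two inputs.** Theorem 1(a) gives finite travel for every two-input plant satisfying our assumptions. This includes costs whose gradient trajectories spiral with infinite length.

The sensor transient is then summable as well. From (1),

$$\begin{aligned}x_{k+1}-x_k&=A(x_k-x_{k-1})+B\big(J(u_k)-J(u_{k-1})\big),\\ y_k-Q(u_{k-1})&=C(I-A)^{-1}A(x_{k-1}-x_k).\end{aligned}$$

Since $A$ is stable and $J$ is locally Lipschitz, finite travel gives $\sum_k|y_k-Q(u_{k-1})|<\infty$.

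**Three inputs.** The exponents $(2,2,2)$ and $(\frac32,3,3)$ are attainable, whereas $(\frac32,2,100)$ is not. The common wear function $t^2$ is attainable, whereas $t^2\ln(\mathrm e+1/t)$ is not.

**One protected actuator.** Let $m\ge3$ and $1<p_1\le m-1$. The smallest common exponent attainable for the other actuators is

$$p=\frac{(m-2)\,p_1}{p_1-1}.$$

This diverges as $p_1\downarrow1$. Indeed, (5) shows that for $m\ge3$ no attainable vector of wear functions contains $\psi(t)=t$.

### 5.2. *The limit need not be a local minimizer*

The second-order conclusion of Theorem 1(a) cannot be strengthened to local minimality, even if the variation bounds are dropped. The argument modifies the cost away from the sampled points, as in [18].

**Proposition 5.** *Fix the dynamics, initial state and noise as in Theorem* 1(b), *and realize costs by* (13). *Suppose that a controller has an almost surely convergent input for every $C^\infty$ coercive cost. For every $\eta>0$, there is such a cost for which the limit is a local minimizer with probability at most $\eta$.*

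**Proof.** Take a smooth coercive $Q_0$ that vanishes on the closed unit ball and has nonzero gradient outside it. For the run on $Q_0$, the set $S=\{u_0,u_1,\dots\}\cup\{u_\infty\}$ is almost surely compact.

Each of these countably many random vectors has at most countably many atoms. Hence there is a dense sequence $\{b_i\}_{i\ge1}$ in the open unit ball with $\mathrm P(b_i\in S)=0$. By compactness of $S$, we can choose open balls $O_i\ni b_i$ inside the unit ball with $\mathrm P(S\cap O_i\ne\emptyset)\le\eta2^{-i}$.

Let $Q=Q_0-\sum_i\varphi_i$. Here $\varphi_i\ge0$ is smooth, is supported in $O_i$, is positive at $b_i$, and has $C^i$ norm at most $2^{-i}$. Then $Q$ is smooth and coercive.

With probability at least $1-\eta$, the set $S$ misses every $O_i$, and the runs on $Q$ and $Q_0$ coincide. On this event, either $\|u_\infty\|>1$ and $\nabla Q(u_\infty)\ne0$, or $Q(u_\infty)=0$ and $u_\infty$ is a limit of points $b_i$ with $Q(b_i)<0$. In neither case is $u_\infty$ a local minimizer. □

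### 5.3. *Why the input is held*

The recursion in [3] applies $u_{k-1}=\hat u_{k-1}+\alpha_kw_k$ and correlates $z_k$ with the latest dither $w_k$ only. Since $w_k$ is independent of $x_{k-1}$, this estimates the gradient of $CBJ$, which in general differs from that of $GJ$.

For example, take the noise-free plant

$$y_k=(u_{k-1}-1)^2+(u_{k-2}+1)^2,$$

for which $Q(u)=2u^2+2$ and $U^*=\{0\}$. Use independent random signs $w_k$, steps $1/k$, and amplitudes $\alpha_k=k^{-\alpha}$ with $0<\alpha<1/3$. The hypotheses of [3, Theorem 1] hold, but the conditional mean of $z_kw_k/\alpha_k$ given the past is $2(\hat u_{k-1}-1)$.

On the event $\hat u_k\to0$, the trial updates are bounded, so the truncations stop. The martingale part of the recursion converges almost surely on this event, because $\sum_kk^{2\alpha-2}<\infty$. The series $\sum_k(\hat u_{k-1}-1)/k$ would then converge, which is impossible. Thus $\mathrm P(\hat u_k\to0)=0$.

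Holding the input as in (7) removes this bias.

## 6. Concluding Remarks

Under Assumptions 1–3 and Condition 1, criterion (5) describes exactly which variation bounds can accompany convergence to the stationary set. Convergence to a set can be improved to convergence to a point in every dimension. It can be improved to finite travel only with one or two inputs.

These results concern what is possible in principle. The hold times of our controller grow very quickly, and we do not propose it as a practical design. The costs in Theorem 2 are flat to infinite order at their minimizers. It remains open how the least travel needed for a given accuracy depends on that accuracy and on the time allowed.

## Appendix A. Curves, Measurements and Hard Costs

The first lemma adapts Peano's construction [19]. Space-filling curves whose coordinates have different regularity are known (see, e.g., [20]); we include a proof of the form needed here.

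**Lemma A.1.** *If* (5) *holds, then curves $\Gamma_{K,v}$ with the properties stated in Section* 3.1 *exist.*

**Proof.** By scaling, take $K=[0,1]^m$. Replacing $\omega_j$ by $\omega_j/\omega_j(1)$ changes only constants, so assume $\omega_j(1)=1$. Concavity gives $\omega_j(t)\ge t$ on $[0,1]$, and $\omega_j(ct)\le c\,\omega_j(t)$ for $c\ge1$.

The walls consist of the $3m$ sets $\{u\in K:u^i=c\}$ with $c\in\{0,\frac12,1\}$. For $m=1$ these are points. For $m\ge2$, fix one of them, and for $j\ne i$ put

$$N_j(n)=\lfloor-\log_3\omega_j(3^{-n})\rfloor .$$

These integers start from $N_j(0)=0$, are nondecreasing, and tend to infinity. By (5), there is an integer $n_0\ge0$ such that $\sum_{j\ne i}N_j(n)\le n+n_0$ for all $n$.

Form an infinite word $d_1d_2\dots$ by appending, for $n=1,2,\dots$ in turn, $N_j(n)-N_j(n-1)$ copies of each letter $j\ne i$. Its first $n+n_0$ letters contain at least $N_j(n)$ copies of $j$. Its first $n$ letters therefore contain at least $N_j(n)-n_0$ copies.

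Regard the chosen set as an $(m-1)$-dimensional box, and mark two opposite corners as its entry and exit. At step $n$, cut each current box into three equal boxes along coordinate $d_n$. Starting at the entry, cross these three boxes in order, each from one corner to the opposite corner. Every other free coordinate changes sides three times, so the crossing ends at the exit of the parent box.

After $n$ steps we have a chain of $3^n$ boxes in which consecutive boxes share a corner. Their $j$th sides are at most

$$3^{\,n_0-N_j(n)}\le3^{\,n_0+1}\omega_j(3^{-n}).$$

The polygonal paths along the diagonals converge uniformly to a curve $\gamma$ that maps the $r$th interval of length $3^{-n}$ into the $r$th box. Its image is compact and dense in the chosen set, so it is the whole set.

If $3^{-n-1}<|\sigma-\sigma'|\le3^{-n}$, the two parameters lie in the same or in adjacent intervals. Hence

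$$|\gamma^j(\sigma)-\gamma^j(\sigma')|\le2\cdot3^{\,n_0+2}\,\omega_j(|\sigma-\sigma'|).$$

Coordinate $i$ is constant. Straight segments in $K$ satisfy the same type of bound with constant $1$.

Starting from $v$, join the $3m$ curves by $3m$ segments, and give each piece a parameter interval of length $1/(6m)$. This multiplies the constant by at most $(6m)^2$, independently of $v$. □

**Lemma A.2.** *Let Assumptions* 1 *and* 2 *hold, and fix a noise path satisfying Condition* 1. *Every measurement ends in finite time. For each bounded set, there is $n_1$ such that every reading taken at a point $u$ of that set, in a test $n\ge n_1$, is within $\varepsilon_n$ of $Q(u)+e_*$. The number $n_1$ does not depend on the earlier inputs.*

**Proof.** During a hold, $y_k$ is bounded and $e_k=O(k^\kappa)$. The right side of (7) is therefore $o(s)$, and the hold ends.

During the hold we have

$$y_{t+i}-Q(u)=CA^i\tilde x,\qquad \tilde x=x_t-(I-A)^{-1}BJ(u).$$

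As $\tilde x$ ranges over $\mathbb R^{n_x}$, the sequences $\{CA^i\tilde x\}_{i\ge1}$ form a finite-dimensional space of summable sequences. By the Cayley–Hamilton theorem, the largest modulus of the first $n_x$ terms is a norm on this space. Equivalence of norms gives a constant $c_A$ such that

$$\sum_{i\ge1}|CA^i\tilde x|\le c_A\max_{1\le i\le n_x}|CA^i\tilde x| .$$

For large $n$ we have $s\ge\varepsilon_n^{-n}\ge n_x$. The right side is then at most

$$c_A\Big(\max_{t<k\le t+s}|z_k|+\max_{t<k\le t+s}|e_k|+|Q(u)|\Big).$$

By (7), the first maximum is at most $\varepsilon_n^ns$. Also $t\le s$, so the second maximum and $\big|\sum_{k=t+1}^{t+s}(e_k-e_*)\big|$ are both $O(s^\kappa)$.

After division by $s$, the error of the reading is

$$O(\varepsilon_n^n+s^{\kappa-1})=O\big(\varepsilon_n^{\,n(1-\kappa)}\big).$$

The constants depend only on the plant, the noise path and the bounded set. The error is therefore at most $\varepsilon_n$ for large $n$. □

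**Lemma A.3.** *In the setting of Theorem* 2, *there are deterministic widths $s_n$ satisfying* (16), *a cost $Q$ satisfying Theorem* 2(i) *with $U^*=\bigcap_nD_n$, and functions $Q_n$ that depend only on $\zeta_0,\dots,\zeta_{n-1}$ and satisfy* (17).

**Proof.** *Step 1: moving a single minimum by diffeomorphisms.* Put $c_n=(\xi_n,\,2(-1)^nh_n)\in P_n$. We construct the widths together with functions $f_n\ge0$, jointly smooth in $(u,\zeta_0,\dots,\zeta_{n-1})$, such that:

- (F1) $c_n$ is the only zero and the only stationary point of $f_n$;
- (F2) $f_n\le2^{-n}$ on $D_n$;
- (F3) $f_{n+1}=f_n\circ T_n$, where $T_n$ is a diffeomorphism of $\mathbb R^m$ equal to the identity outside $P_n\cup R_n$.

Start with $f_0(u)=\|u-c_0\|^2/(m+24)$. Suppose that $s_n$ and $f_n$ have been constructed.

Let $\chi$ be a smooth function with compact support in $P_n$ that equals $1$ on the set $\{\|\bar u-\xi_n\|_\infty\le s_n/2,\ u^m=2(-1)^nh_n\}$. Take it to be the translate by $(\xi_n,0)$ of a deterministic function. Let $X$ be the time-one flow of the vector field $-\chi(u)\,(s_n\zeta_n,0)$. Then $X$ is the identity outside $P_n$, and it maps

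$$\tilde c=(\xi_{n+1},\,2(-1)^nh_n)$$

to $c_n$.

The function $f_n\circ X$ vanishes at $\tilde c$ and is jointly continuous in $u$ and the parameters $\zeta_0,\dots,\zeta_n$. These parameters range over a compact set. Hence there is a deterministic $\delta\in(0,h_n)$ such that

$$f_n(X(u))\le2^{-n-1}\qquad\text{whenever }\|u-\tilde c\|_\infty\le\delta. \tag{A.1}$$

Since $\liminf_{w\downarrow0}\nu(w)=0$, we can choose $s_{n+1}\le\min\{\delta,s_n/4\}$ satisfying (16).

Because $h_{n+1}<h_n$ and $\delta<h_n$, there is an increasing smooth diffeomorphism $\phi$ of $\mathbb R$, equal to the identity outside $(-3h_n,3h_n)$, such that

$$\phi\big(2(-1)^{n+1}h_{n+1}\big)=2(-1)^nh_n,\qquad |\phi(t)-2(-1)^nh_n|\le\delta\quad\text{for }|t|\le3h_{n+1}.$$

Fix a smooth $\varrho:\mathbb R^{m-1}\to[0,1]$ that equals $1$ on $[-1,1]^{m-1}$ and has compact support in $(-2,2)^{m-1}$. Define

$$Y(u)=\Big(\bar u,\ \ u^m+\varrho\Big(\frac{\bar u-\xi_{n+1}}{s_{n+1}}\Big)\big(\phi(u^m)-u^m\big)\Big).$$

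The derivative of the last component with respect to $u^m$ is $1-\varrho+\varrho\phi'>0$. Thus $Y$ is a diffeomorphism, and it is the identity outside $R_n$. It maps $c_{n+1}$ to $\tilde c$, and it maps $D_{n+1}$ into the set in (A.1).

Set $T_n=X\circ Y$ and $f_{n+1}=f_n\circ T_n$. Then (F3) holds, and (F1) and (F2) hold for $n+1$.

For $i\ge n$, the bijection $T_i$ is the identity outside $P_n\cup R_n\subset D_n$, so it maps $D_n$ onto itself. Consequently, for all $i\ge n$,

$$f_i=f_n\ \text{ outside }P_n\cup R_n,\qquad f_i\le2^{-n}\ \text{ on }D_n. \tag{A.2}$$

*Step 2: a smooth limit.* Fix a smooth function $\theta$ with $\theta=0$ on $(-\infty,1]$, $\theta'>0$ on $(1,\infty)$, and $\theta(t)=t$ for $t\ge2$.

By compactness of the parameter ranges, there are deterministic $\lambda_i\in(0,4^{-i}]$ with the following property. All partial derivatives in $u$ of $\lambda_i\theta(2^if_i)$ of order at most $i$ are bounded by $2^{-i}$ on $\{\|u\|\le i\}$, for all parameter values. Define

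$$Q=\sum_{i\ge0}\lambda_i\,\theta(2^if_i),\qquad \Theta(t)=\sum_{i\ge0}\lambda_i\,\theta(2^it),\qquad Q_n=\Theta\circ f_n .$$

Then $Q$ is nonnegative and $C^\infty$. Near any $t>0$, all but finitely many terms of $\Theta$ are linear. So $\Theta$ is smooth on $(0,\infty)$, has a positive derivative there, and is linear on $[2,\infty)$.

Let $i\le n$. By (A.2), the functions $\theta(2^if_i)$ and $\theta(2^if_n)$ agree outside $D_i$, and both vanish on $D_i$. For $i>n$, they agree outside $P_n\cup R_n$. Summing over $i$ proves (17).

*Step 3: the stationary set.* With $\xi_\infty=\lim_n\xi_n$, put

$$Z=\bigcap_nD_n=\bigcap_n\operatorname{cl}D_n=\{\xi_\infty\}\times[-3h_\infty,3h_\infty].$$

By (F2), $Q=0$ on $Z$, so every point of $Z$ is a global minimizer.

If $u\notin Z$, then $u\notin\operatorname{cl}D_n$ for some $n$, and $Q=\Theta\circ f_n$ near $u$. Since $u\ne c_n$, property (F1) gives $Q(u)>0$ and $\nabla Q(u)\ne0$. Hence $U^*=Z$.

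Outside a large ball, $Q=\Theta\circ f_0$ is a positive multiple of $\|u-c_0\|^2$. Thus $Q$ is coercive and has a bounded Hessian. □

## References

[1] M. Krstić and H.-H. Wang, Stability of extremum seeking feedback for general nonlinear dynamic systems, *Automatica* **36**(4) (2000) 595–601.

[2] M. S. Radenkovic and J.-D. Park, Almost sure convergence of extremum seeking algorithm using stochastic perturbation, *Syst. Control Lett.* **94** (2016) 133–141.

[3] X.-M. Chen, C. Gao and Y. Tan, Discrete-time extremum-seeking control for nonconvex MISO Hammerstein systems using stochastic dithers, *Unmanned Syst.* **14**(3) (2026) 669–688.

[4] H.-F. Chen, *Stochastic Approximation and Its Applications* (Kluwer, 2002).

[5] P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.* **16**(2) (2005) 531–547.

[6] P. Manselli and C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, *Geom. Dedicata* **38** (1991) 211–227.

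[7] C. Gupta, S. Balakrishnan and A. Ramdas, Path length bounds for gradient descent and flow, *J. Mach. Learn. Res.* **22** (2021), arXiv:1908.01089.

[8] S. A. Vavasis, Black-box complexity of local minimization, *SIAM J. Optim.* **3**(1) (1993) 60–80.

[9] S. Bubeck and D. Mikulincer, How to trap a gradient flow, in *Proc. Conf. Learning Theory* (2020), arXiv:2001.02968.

[10] A. Hollender and M. Zampetakis, The computational complexity of finding stationary points in non-convex optimization, in *Proc. Conf. Learning Theory* (2023), arXiv:2310.09157.

[11] Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization, preprint, arXiv:2612.42959.

[12] D. C. Llewellyn, C. Tovey and M. Trick, Local optimization on graphs, *Discrete Appl. Math.* **23** (1989) 157–178.

[13] A. R. Teel and D. Popović, Solving smooth and nonsmooth multivariable extremum seeking problems by the methods of nonlinear programming, in *Proc. American Control Conf.* (2001), pp. 2394–2399.

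[14] R. G. Strongin and Y. D. Sergeyev, *Global Optimization with Non-Convex Constraints* (Kluwer, 2000).

[15] T. G. Kolda, R. M. Lewis and V. Torczon, Optimization by direct search: New perspectives on some classical and modern methods, *SIAM Rev.* **45**(3) (2003) 385–482.

[16] D. Aldous, Minimization algorithms and random walk on the $d$-cube, *Ann. Probab.* **11**(2) (1983) 403–413.

[17] J. Musielak and W. Orlicz, On generalized variations (I), *Studia Math.* **18** (1959) 11–41.

[18] C. P. Stephens and W. Baritompa, Global optimization requires global information, *J. Optim. Theory Appl.* **96** (1998) 575–588.

[19] G. Peano, Sur une courbe, qui remplit toute une aire plane, *Math. Ann.* **36** (1890) 157–160.

[20] S. M. Buckley, Space-filling curves and related functions, *Irish Math. Soc. Bull.* **36** (1996) 9–18.
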